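# Greedy algorithms and the optimality gap in inverse median problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse 1-median problem, nonnegative customer weights are changed within given bounds and at minimum linear cost so that a prescribed point becomes a 1-median. In trees and in the Manhattan plane a greedy algorithm is optimal, and the total weight change equals the optimality gap. We determine where this happens and by how much it fails elsewhere. Let $\kappa$ be the worst ratio, over all instances in a space, of the total change needed by an optimal solution to the gap. In any metric space, the greedy algorithm is always optimal if and only if $\kappa=1$. This holds if and only if all weights that make a point a 1-median split into pairs of customers on opposite sides of it. In finite metric spaces and in finite-dimensional normed spaces, $\kappa$ never lies strictly between 1 and 2. A norm on $\mathbb R^k$ has $\kappa=1$ exactly if it is isometric to the $l_\infty$-norm, and $\kappa<\infty$ exactly if it is polyhedral. For the Manhattan metric in $\mathbb R^k$ and for every finite median graph of dimension $k$, $\kappa$ is the largest total weight needed to represent, with margin one, a tie-free weighted majority game with at most $k$ players. This number is $1,1,3,5,9$ for $k\le5$ and grows like $k^{(1/2+o(1))k}$.

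*MSC:* 90B80; 90B85; 90C27; 52B12

*Keywords:* Location problem; 1-Median; Inverse optimization; Greedy algorithm; Median graph; Weighted majority game

## 1. Introduction and problem statement

Burkard, Pleschiutschnig and Zhang [7] introduced inverse median problems with variable customer weights in 2004. They gave greedy algorithms for the inverse 1-median problem in trees and in the plane with the $l_1$- or $l_\infty$-norm. Their planar algorithm rests on an identity [7, Lemma 3.3]: whatever the costs and bounds, a feasible instance has an optimal solution whose weight changes add up to the optimality gap. They also showed by an example that both the identity and the algorithm fail in $\mathbb R^3$ with the Manhattan metric. Later work treats particular spaces, among them cycles [8], the Euclidean plane [6], block graphs [17] and tropical gauges [19]. Galavii [11] reduced the running time for trees. Hatzl [13] used fractional $b$-matchings to minimize the total weight change in $\mathbb R^k$ with the $l_\infty$-norm.

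We ask in which spaces the identity holds, and how far the total change can exceed the gap in the others. The identity turns out to be equivalent to the optimality of the greedy algorithm, and to a pairing condition on the customers. In a finite metric space or a finite-dimensional normed space it either holds or fails by a factor of at least 2. Up to isometry, the $l_\infty$-norm is the only norm on $\mathbb R^k$ for which it holds. For the Manhattan metric and for median graphs we determine the worst factor exactly.

Let $(X,d)$ be a metric space and let $s\in X$ be the *target*. The *customers* are distinct points $P_0=s,P_1,\dots,P_n$ of $X$, and $N=\{0,\dots,n\}$. Weights are nonnegative and may be zero. We write $e_i$ for the unit vectors, $|y|=\sum_i|y_i|$ and $y(A)=\sum_{i\in A}y_i$. With $f_y(x)=\sum_i y_i\,d(P_i,x)$, the weights that make $s$ a 1-median form the closed convex cone

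$$C=\{y\in\mathbb R^N_+ : f_y(s)\le f_y(x)\text{ for all }x\in X\}.$$

**Inverse 1-median problem.** *Given weights $w$, bounds $0\le\underline w\le w\le\bar w$ and costs $c_i^+,c_i^-\ge0$ for raising and lowering $w_i$ by one unit, find a cheapest $y\in C$ with $\underline w\le y\le\bar w$.*

We define the *optimality gap* as the weight that is missing at the target:

$$D(w)=\min\{t\ge0: w+te_0\in C\}.$$

In the Manhattan plane this is the gap of [7]. In trees it is twice the gap used there.

**Lemma 1.1.** $D(w)=\min\{|w-y|:y\in C\}$.

**Proof.** For $x\ne s$ put $a_i^x=(d(P_i,s)-d(P_i,x))/d(s,x)$. Then $|a^x_i|\le1$ and $a_0^x=-1$, and $C$ consists of all $y\ge0$ with $\langle a^x,y\rangle\le0$ for all $x\neq s$. Hence $D(w)=\max\{0,\sup_x\langle a^x,w\rangle\}$. For $y\in C$ we have $\langle a^x,w\rangle\le\langle a^x,w-y\rangle\le|w-y|$, so $D(w)\le|w-y|$. Equality holds for $y=w+D(w)e_0$. □

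We say that $y'$ lies *between* $w$ and $y$ if this is so in every coordinate. A vector $y\in C$ is a *minimal repair* of $w$ if no other vector of $C$ lies between $w$ and $y$. By compactness there is a minimal repair between $w$ and any given vector of $C$. Thus every feasible instance has an optimal solution that is a minimal repair. Conversely, a minimal repair $y$ is the only feasible solution when the bounds describe the box spanned by $w$ and $y$.

The *repair constant* $\kappa(X,s)$ is the least $\kappa\in[1,\infty]$ such that

$$|w-y|\le\kappa\,D(w)$$

for all sets of customers, all $w\notin C$ and all minimal repairs $y$ of $w$. Equivalently, it is the least $\kappa$ such that every feasible instance with positive gap has an optimal solution of total change at most $\kappa$ times the gap. We put $\kappa(X)=\sup_s\kappa(X,s)$. The identity of [7] says that the Manhattan plane has $\kappa=1$. The repair constant is a sign-respecting relative of Hoffman's constant [15]; see [10] for proximity bounds of this kind in linear programming.

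Our upper bounds on $\kappa$ come from the following lemma.

**Lemma 1.2.** *Let $C=\{y\ge0:\langle a^j,y\rangle\le0,\ j\in J\}$ with $J$ finite. Let $y$ be a minimal repair of $w$, and let $J(y)=\{j:\langle a^j,y\rangle=0\}$.*

(a) *There is $\lambda\ge0$, supported on $J(y)$, such that $g=\sum_j\lambda_ja^j$ satisfies $g_i(w_i-y_i)>0$ whenever $w_i\ne y_i$.*

(b) *Assume $a_0^j=-1$ for all $j$. If $\mu\ge0$ is supported on $J(y)$ and $h=\sum_j\mu_ja^j$ satisfies $h_i(w_i-y_i)\ge|w_i-y_i|$ for all $i$, then $|w-y|\le|\mu|\,D(w)$.*

**Proof.** Let $I=\{i:w_i\ne y_i\}$ and $\sigma_i=\operatorname{sign}(w_i-y_i)$. No nonzero $t\in\mathbb R_+^I$ satisfies $\sum_i\sigma_ia_i^jt_i\le0$ for all $j\in J(y)$. Otherwise, for small $\varepsilon>0$, the vector $y+\varepsilon\sum_i\sigma_it_ie_i$ would be in $C$ and between $w$ and $y$. The theorem of the alternative now gives (a).

In (b), $w+D(w)e_0\in C$ implies $\langle a^j,w\rangle\le D(w)$. Therefore $|w-y|\le\langle h,w-y\rangle=\langle h,w\rangle\le|\mu|D(w)$. □

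Section 2 characterizes the targets for which the greedy algorithm is optimal. Sections 3 and 4 deal with finite metric spaces and with normed spaces. In Section 5 we compute the repair constant for the Manhattan metric and for median graphs.

## 2. The greedy algorithm in metric spaces

An *operation* is one of the vectors $v=\pm e_i$. The operation $e_i$ has price $c_i^+$ and capacity $u_v=\bar w_i-w_i$. The operation $-e_i$ has price $c_i^-$ and capacity $u_v=w_i-\underline w_i$. Both algorithms of [7] go through the operations by increasing price and use each one for as long as it reduces the gap. This rule makes sense in any metric space.

**Algorithm 1.** Greedy algorithm for the inverse 1-median problem

1. **Set** $x:=w$. List the operations by nondecreasing price.
2. **For** each operation $v$ of the list in turn, let $t_v$ be the smallest minimizer of $D(x+tv)$ over $0\le t\le u_v$, and **set** $x:=x+t_vv$.
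3. **If** $D(x)=0$, **then** return $x$, **else** report that the instance is infeasible.

The vector $x$ always respects the bounds.

Call $i,j\in N$ *opposite* if $d(P_i,P_j)=d(P_i,s)+d(s,P_j)$. In particular, $0$ is opposite to every index, including itself. Let $M$ be the cone generated by the vectors $e_i+e_j$ with $i,j$ opposite. By the triangle inequality, $M\subseteq C$. We call $s$ a *pairing point* if $C=M$ for every set of customers. For graphs this is the fractional form of the pairing property studied by Bénéteau et al. [4].

We first show that the greedy algorithm is optimal at pairing points. This direction is close to the theory of polymatroids [9] and bisubmodular polyhedra [5], and the condition $\kappa=1$ is a signed analogue of Edmonds' axiom that maximal vectors have equal sums. We give a direct proof.

Let $s$ be a pairing point and put

$$K=\{g\in[-1,1]^N: g_i+g_j\le0\text{ for all opposite }i,j\}.$$

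By Lemma 1.1 and linear programming duality,

$$D(x)=\max_{g\in K}\langle g,x\rangle\qquad(x\ge0).\tag{1}$$

Let $G(x)$ be the set of maximizers in (1).

**Lemma 2.1.** *Let $s$ be a pairing point. Let $\varphi$ be an odd nondecreasing function on $[-1,1]$ with $\varphi(1)=1$, applied to vectors coordinatewise. If $g\in K$, $y\in M$ and $\langle g,y\rangle=0$, then $\varphi(g)\in K$ and $\langle\varphi(g),y\rangle=0$. Moreover, $g\in G(x)$ implies $\varphi(g)\in G(x)$.*

**Proof.** The map $\varphi$ preserves the relations $g_i\le-g_j$ and $g_i=-g_j$. Write $y=\sum m_{ij}(e_i+e_j)$, with $m_{ij}\ge0$ and the sum taken over opposite pairs. For $g\in K$, the equation $\langle g,y\rangle=0$ means that $g_i=-g_j$ whenever $m_{ij}>0$. This proves the first claim.

For the second, take $y=x+D(x)e_0$. A vector $g\in K$ belongs to $G(x)$ if and only if $\langle g,y\rangle=0$ and, in case $D(x)>0$, also $g_0=-1$. Both conditions are preserved. □

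**Lemma 2.2.** *If $s$ is a pairing point, then $\kappa(X,s)=1$.*

**Proof.** Let $y$ be a minimal repair of $w$. The cone $C=M$ is polyhedral, so Lemma 1.2(a) yields a vector $g$. It is nonpositive on $M$ and orthogonal to $y$, and after scaling it lies in $K$. By Lemma 2.1, $h=\operatorname{sign}(g)$ lies in $K$ and is orthogonal to $y$. Thus $|w-y|=\langle h,w-y\rangle=\langle h,w\rangle\le D(w)$. □

**Lemma 2.3.** *If $s$ is a pairing point, then Algorithm 1 solves every instance with target $s$.*

**Proof.** Let $\psi(t)=t$ for $|t|=1$, and $\psi(t)=0$ for $|t|<1$. Call an operation $v$ *active* at $x$ if $\langle g,v\rangle=-1$ for all $g\in G(x)$. By (1), the right derivative of the convex function $t\mapsto D(x+tv)$ at $0$ is $\max_{g\in G(x)}\langle g,v\rangle$. It equals $-1$ if $v$ is active. Otherwise it is nonnegative, by Lemma 2.1 with $\varphi=\psi$. Hence the step for $v$ lowers the gap by exactly $t_v$, and afterwards $t_v=u_v$ or $v$ is inactive.

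If $g\in G(x)$, then $\langle g,x+t_vv\rangle\ge D(x)-t_v=D(x+t_vv)$. So the set $G(x)$ only grows during the algorithm, and an inactive operation stays inactive. In particular, $t_v=0$ outside the set $E$ of operations active at $w$.

An infeasible instance is reported as such, since $x$ respects the bounds. Let the instance be feasible, and let $y$ be an optimal solution that is a minimal repair. For every $g\in G(w)$, Lemma 2.2 gives

$$D(w)=\langle g,w\rangle\le\langle g,w-y\rangle\le|w-y|=D(w).$$

Thus $g_i=\operatorname{sign}(w_i-y_i)$ whenever $w_i\ne y_i$. So the change from $w$ to $y$ uses only operations of $E$:

$$y=w+\sum_{v\in E}t'_vv,\qquad 0\le t'_v\le u_v,\qquad t'(E)=D(w).$$

We put $t'_v=0$ outside $E$.

Let $L$ be an initial segment of the list and let $x$ be the current vector after $L$ has been processed. We claim that

$$t'(L)\le t(L).\tag{2}$$

Let $B$ be the set of operations of $E$ that are inactive at $x$. For every $v\in B$ choose a vector of $G(x)$ whose product with $v$ exceeds $-1$. Average these vectors together with one vector of $G(w)\subseteq G(x)$, and apply $\psi$. The result is a vector $g\in G(x)$ with $\langle g,v\rangle=0$ for $v\in B$ and $\langle g,v\rangle=-1$ for $v\in E\setminus B$. Since $D(x)=t'(E)-t(L)$, we obtain

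$$0\ge\langle g,y\rangle=D(x)+\langle g,y-x\rangle=D(x)-t'(E\setminus B)+t(L\setminus B)=t'(B)-t(L\cap B).$$

The operations of $(L\cap E)\setminus B$ are still active, so they were used to capacity and satisfy $t'_v\le t_v$. Adding these inequalities to $t'(L\cap B)\le t(L\cap B)$ proves (2).

For the whole list, (2) shows that the algorithm ends with gap $0$, so $t$ and $t'$ have the same sum. Since the prices are nondecreasing along the list, (2) and summation by parts show that the output costs no more than $y$. □

We now turn to the converse statements.

**Lemma 2.4.** *If Algorithm 1 solves every instance with target $s$, then $\kappa(X,s)=1$.*

**Proof.** Let $y$ be a minimal repair of $w$ and let $\varepsilon>0$. Give the operations distinct prices in $[1,1+\varepsilon]$, the highest going to $e_0$. Take as bounds the box spanned by $w$ and $y$. The algorithm returns $y$, the only feasible solution.

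Now raise $\bar w_0$ by $D(w)$. This only enlarges the capacity of the last operation, and that step already ended with gap $0$. So the algorithm again returns $y$. But now $w+D(w)e_0$ is feasible, and the optimality of $y$ gives $|w-y|\le(1+\varepsilon)D(w)$. □

**Lemma 2.5.** *If $r\in C$ and $r_u\ge\sum_{i\ne u}r_i$ for some $u$, then $r\in M$.*

**Proof.** If $u=0$, then $r$ is the sum of $\sum_{i\ne0}r_i(e_0+e_i)$ and a nonnegative multiple of $e_0$. If $u\ne0$, then

$$0\le f_r(P_u)-f_r(s)=\sum_{i\ne u}r_i\bigl(d(P_i,P_u)-d(P_i,s)\bigr)-r_u\,d(P_u,s)\le\Bigl(\sum_{i\ne u}r_i-r_u\Bigr)d(P_u,s)\le0 .$$

Equality holds throughout. Hence $r=\sum_{i\ne u}r_i(e_i+e_u)$, and every $i\ne u$ with $r_i>0$ is opposite to $u$. □

**Lemma 2.6.** *If $\kappa(X,s)=1$, then $s$ is a pairing point.*

**Proof.** By Straszewicz's theorem [18, Theorem 18.6], the compact convex set $\{y\in C:|y|=1\}$ is the closed convex hull of its exposed points. Since $M$ is closed, it suffices to show that every exposed point $r$ lies in $M$. Choose $b$ such that $\langle b,\cdot\rangle$ is nonnegative on $C$ and vanishes there only on the multiples of $r$. In the support of $r$, choose $u$ with $|b_u|$ maximal. Put $\sigma=-1$ if $b_u\ge0$ and $\sigma=1$ otherwise, and let

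$$w=r+\sigma r_ue_u,\qquad z=(1+\sigma)r\in C.$$

Let $y$ be a minimal repair of $w$ between $w$ and $z$. Then $y_u=z_u$, and $y-w$ vanishes outside the support of $r$. By assumption and Lemma 1.1, $|y-w|\le D(w)\le r_u$. Therefore

$$\langle b,y\rangle=-|b_u|r_u+\langle b,y-w\rangle\le-|b_u|r_u+|b_u|\,|y-w|\le0.$$

So $y$ is a multiple of $r$, and $y_u=z_u$ forces $y=z$. It follows that $\sum_{i\ne u}r_i=|z-w|\le r_u$, and Lemma 2.5 applies. □

Lemmas 2.2–2.4 and 2.6 together give the characterization.

**Proposition 2.7.** *For a point $s$ of an arbitrary metric space $X$, the following statements are equivalent.*

(i) *Algorithm 1 solves every instance with target $s$.*

(ii) $\kappa(X,s)=1$.

(iii) *$s$ is a pairing point.*

### 2.1. The inverse 1-median problem under $l_\infty$-norm

A metric space is *finitely hyperconvex* if finitely many closed balls with centers $P_i$ and radii $\rho_i$ have a common point whenever $\rho_i+\rho_j\ge d(P_i,P_j)$ for all $i,j$. The space $\mathbb R^k$ with the $l_\infty$-norm is an example, since this can be checked coordinate by coordinate. The following duality between medians and fractional matchings is known from Tamir and Mitchell [20] and Hatzl and Karrenbauer [14].

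Let $X$ be finitely hyperconvex and let $y\in C$. Consider the linear program

$$\min\Bigl\{\sum_iy_i\rho_i:\ \rho_i+\rho_j\ge d(P_i,P_j)\text{ for all }i,j\in N\Bigr\}.$$

For feasible $\rho$, a common point $x$ of the balls gives $\sum_iy_i\rho_i\ge f_y(x)\ge f_y(s)$. Hence $\rho_i=d(P_i,s)$ is optimal. Its tight constraints are those of the opposite pairs, so $y\in M$ by duality. Proposition 2.7 now yields

**Proposition 2.8.** *Every finitely hyperconvex space has $\kappa=1$. In particular, Algorithm 1 is optimal in $\mathbb R^k$ with the $l_\infty$-norm, for every $k$ and for all costs and bounds.*

## 3. Inverse 1-median problems in finite metric spaces

In this section $X$ is finite and all its points are customers. Smaller sets of customers are covered by zero weights. For $S\subseteq X$ and $x\in X$ put

$$\delta_x=(d(P,x))_{P\in S},\qquad Q_S=\operatorname{conv}\{\delta_x:x\in X\}+\mathbb R_+^S .$$

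For weights $y$ supported on $S$, a point $x$ is a 1-median if and only if $\delta_x$ minimizes $\langle y,\cdot\rangle$ over $Q_S$. Every vertex of $Q_S$ has the form $\delta_x$.

A *relation* of a polytope $\Phi\subseteq\mathbb R^S$ is a vector $b$ such that $\langle b,\cdot\rangle$ is constant on $\Phi$. A *circuit* is a nonzero relation with inclusion-minimal support, and its *size* is the cardinality of this support. We use two standard facts.

- The bounded faces of $Q_S$ are the sets of minimizers of the strictly positive vectors $y\in\mathbb R^S$.
- If $\Phi$ is the set of minimizers of such a $y$ and $b$ is a relation of $\Phi$, then $\Phi$ is also the set of minimizers of $y+\varepsilon b$ for small $|\varepsilon|$.

The next lemma concerns polytopes only, and its proof is given in the appendix.

**Lemma 3.1.** *Let the polytope $\Phi$ have a circuit $b$ of size at least 3 with support $Z$. Assume that all circuits of the facets of $\Phi$ have size at most 2. Then for every $u\in Z$ there are a vertex $p$ of $\Phi$ and a point $q\in\Phi$ such that the numbers $b_i(p_i-q_i)$, $i\in Z\setminus\{u\}$, are all positive or all negative.*

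**Lemma 3.2.** *If $\kappa(X)<2$, then for every $S$ all circuits of the bounded faces of $Q_S$ have size at most 2.*

**Proof.** Suppose not. Take a bounded face $\Phi$ of least dimension that has a circuit $b$ of size at least 3. In the support $Z$ of $b$, choose $u$ with $|b_u|$ minimal, and take $p,q$ from Lemma 3.1. Replacing $b$ by $-b$ if necessary, we have $b_i(p_i-q_i)>0$ for $i\in Z\setminus\{u\}$. We choose as target a point $s$ with $\delta_s=p$.

Let $\Phi$ be the set of minimizers of $y>0$. For small $\varepsilon>0$, both $y$ and $y+\varepsilon b$ lie in $C$, and

$$w=y+\varepsilon(b-b_ue_u)$$

is nonnegative. Lemma 1.1 gives $D(w)\le\varepsilon|b_u|$. If $y'\ne y$ lies between $w$ and $y$, then

$$\langle y',p-q\rangle=\langle y'-y,p-q\rangle>0,$$

so $y'\notin C$. Hence $w\notin C$, and $y$ is a minimal repair of $w$. But

$$|w-y|=\varepsilon\sum_{i\ne u}|b_i|\ge2\varepsilon|b_u|\ge2D(w),$$

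which contradicts $\kappa(X)<2$. □

Assume now that $\kappa(X)<2$, and fix any target $s$. Let $r$ span an extreme ray of $C$, let $S$ be its support, and let $\Phi$ be the set of minimizers of $r$ over $Q_S$. This is a bounded face containing $\delta_s$. For every relation $b$ of $\Phi$ and small $\varepsilon$ we have $r\pm\varepsilon b\in C$, so $b$ is a multiple of $r$. Thus $r$ is a circuit of $\Phi$. By Lemma 3.2 it has at most two nonzero entries, and by Lemma 2.5 it lies in $M$. So $C=M$, and Proposition 2.7 gives

**Proposition 3.3.** *Every finite metric space satisfies $\kappa(X)=1$ or $\kappa(X)\ge2$.*

**Remark.** The value 2 occurs. For three points at mutual distance 1, the cone $C$ is given by $y_1\le y_0$ and $y_2\le y_0$. Lemma 1.2 with $\mu=\operatorname{sign}(\lambda)$ shows $\kappa\le2$. The vector $w=(0,1,1)$ has gap 1 and the minimal repair $0$, so $\kappa=2$.

**Remark.** The proposition has no analogue for a single target. Let $X=\{s,P_1,P_2\}$ with $d(s,P_1)=d(s,P_2)=1$ and $d(P_1,P_2)=\varepsilon<1$. Then $C$ is described by $a^1=(-1,1,1-\varepsilon)$ and $a^2=(-1,1-\varepsilon,1)$. Lemma 1.2, with $\mu$ supported on one tight inequality, gives $\kappa(X,s)\le1/(1-\varepsilon)$. Equality is attained for $w=(1,1,1)$ and $y=(1,1,0)$.

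## 4. Inverse 1-median problems in normed spaces

Let $X$ be $\mathbb R^k$ with a norm $\|\cdot\|$, and let $\|\cdot\|_*$ be the dual norm. By translation we may take $s=0$. Let $\mathcal F$ be the set of gradients of the norm at its points of differentiability. These points are dense [18, Theorem 25.5], so $\|z\|=\sup_{f\in\mathcal F}f(z)$. We have $\mathcal F=-\mathcal F$, and all elements of $\mathcal F$ have dual norm 1. The norm is polyhedral if and only if $\mathcal F$ is finite.

**Lemma 4.1.** *If $\mathcal F$ has more than $2k$ elements, then $\kappa(X)\ge2$. If $\mathcal F$ is infinite, then $\kappa(X)=\infty$.*

**Proof.** Place $P_1,\dots,P_n$ at points whose gradients $g_1,\dots,g_n$ are linearly independent. By the subgradient condition for a minimum, $y\in C$ if and only if $\|\sum_{i\ge1}y_ig_i\|_*\le y_0$. For $w\ne0$ with $w_0=0$, it follows that $D(w)=\|\sum_{i\ge 1} w_ig_i\|_*$ and that $0$ is a minimal repair of $w$. Hence

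$$\kappa(X)\ \ge\ |w|\Big/\Bigl\|\sum_{i\ge1}w_ig_i\Bigr\|_* .\tag{3}$$

If $\mathcal F$ has more than $2k$ elements, it contains more than $k$ pairwise independent functionals. So it contains a minimal dependent set $g_1,\dots,g_m$ with $m\ge3$. After changing signs and order, $\sum_ir_ig_i=0$ with $r_1\ge\dots\ge r_m>0$. Apply (3) to $g_1,\dots,g_{m-1}$ with $w_i=r_i$. This gives $\kappa(X)\ge(r_1+\dots+r_{m-1})/r_m\ge2$.

If $\mathcal F$ is infinite, it contains distinct elements $f,f'$ that are arbitrarily close. Applying (3) to $f$ and $-f'$ with unit weights gives $\kappa(X)\ge2/\|f-f'\|_*$. □

**Lemma 4.2.** *If $\mathcal F$ is finite, then $\kappa(X)<\infty$.*

**Proof.** Put

$$a_i(z)=\min\{f(z):f\in\mathcal F,\ f(P_i)=\|P_i\|\}.$$

The derivative of $x\mapsto\|P_i-x\|$ at $0$ in direction $z$ is $-a_i(z)$, and $a_0(z)=-\|z\|$. By convexity, $y\in C$ if and only if $\sum_iy_ia_i(z)\le0$ for all $z$.

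The hyperplanes $f(z)=f'(z)$, for distinct $f,f'\in\mathcal F$, cut $\mathbb R^k$ into finitely many pointed cones. All $a_i$ are linear on each of them. So it suffices to test the unit vectors $z^j$ on the edges of these cones, and Lemma 1.2 applies with $a_i^j=a_i(z^j)$. The column $(a_i^j)_j$ belongs to a finite list that depends only on the norm.

For a minimal repair $y$, take $\lambda$ from Lemma 1.2(a). Record the support of $\lambda$ and the signs of its products with all columns of the list. Only finitely many records occur. For each record fix one vector $\mu\ge0$ that has it, scaled so that all its nonzero products have absolute value at least 1. By Lemma 1.2(b), $\kappa(X)$ is at most the largest of the numbers $|\mu|$. □

The set $\mathcal F$ spans the dual space, so it has at least $2k$ elements. If it has exactly $2k$, then $\|z\|=\max_j|g_j(z)|$ for a basis $g_1,\dots,g_k$, and $X$ is isometric to the $l_\infty$-space. Together with Propositions 2.7 and 2.8 we have proved

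**Proposition 4.3.** *Let $X$ be $\mathbb R^k$ with a norm. If $X$ is linearly isometric to $\mathbb R^k$ with the $l_\infty$-norm, then $\kappa(X)=1$ and Algorithm 1 solves every instance. Otherwise $\kappa(X)\ge2$ and Algorithm 1 fails on some instance. Moreover, $\kappa(X)$ is finite if and only if the norm is polyhedral.*

Thus the greedy algorithm works in the Manhattan plane because that plane is isometric to the $l_\infty$-plane.

**Remark.** The value 2 is attained by the hexagonal norm $\max\{|z_1|,|z_2|,|z_1+z_2|\}$. Here the $a_i$ are linear on the cones spanned by consecutive vertices of the unit ball, so these six vertices can serve as the $z^j$. Take $\lambda$ and $g$ from Lemma 1.2(a), and write $z=\sum_j\lambda_jz^j$ as a combination of two consecutive vertices with coefficients $\lambda'_1,\lambda'_2\ge0$.

By concavity $a_i(z)\ge g_i$, while $\sum_iy_ia_i(z)\le0=\langle g,y\rangle$. So $a_i(z)=g_i$ whenever $y_i>0$, and $\lambda'$ is supported on $J(y)$. Where $y_i=0$ we have $w_i\ge y_i$, so raising $g_i$ does no harm. Hence $\lambda'$ can replace $\lambda$. Each $a_i(z)$ is one of $\pm\lambda_1'$, $\pm\lambda_2'$, $\pm(\lambda'_1+\lambda_2')$, and $\mu=\operatorname{sign}(\lambda')$ gives $\kappa\le2$. Lemma 4.1 gives equality.

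## 5. The inverse 1-median problem under $l_1$-norm and in median graphs

A *game* with $m$ players is a vector $\lambda\in\mathbb R^m$ of positive weights with $\langle\lambda,x\rangle\ne0$ for all $x\in\{-1,1\}^m$. A vector $x$, or the coalition of its positive coordinates, is *winning* if $\langle\lambda,x\rangle>0$. These are the tie-free weighted majority games of von Neumann and Morgenstern [21]. The least total weight that represents the game with margin one is

$$\tau(\lambda)=\min\{|\mu|:\ \mu\ge0,\ \langle\mu,x\rangle\ge1\text{ for all winning }x\}.$$

Let $\tau_k$ be the maximum of $\tau(\lambda)$ over all games with at most $k$ players. By the minimax theorem,

$$\frac1{\tau(\lambda)}=\min_\omega\ \max_j\ \sum_x\omega_xx_j,\tag{4}$$

where $\omega$ ranges over the probability distributions on the winning vectors.

**Lemma 5.1.** *Let $k\ge1$ and let $C=\{y\ge0:y(A_j)\le|y|/2,\ j\in J\}$ for finitely many sets $A_j\subseteq N\setminus\{0\}$, no $k+1$ of which intersect pairwise. Then every minimal repair $y$ of a vector $w$ satisfies $|w-y|\le\tau_kD(w)$.*

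**Proof.** We may assume $w\ne y$. Put $a^j_i=1$ for $i\in A_j$ and $a_i^j=-1$ otherwise. Choose $\lambda$ as in Lemma 1.2(a), with minimal support.

Suppose that $\lambda_j,\lambda_l>0$ for two different indices with $A_j\cap A_l=\emptyset$. Then $a^j+a^l\le0$. Since $\langle a^j+a^l,y\rangle=0$, the negative entries of $a^j+a^l$ occur only where $y_i=0$. Subtract $\min(\lambda_j,\lambda_l)$ from both $\lambda_j$ and $\lambda_l$. This can only raise entries $g_i$ with $y_i=0$, and there $w_i\ge y_i$. So the conditions of Lemma 1.2(a) remain valid, which contradicts the minimality of the support.

Hence the support of $\lambda$ has $m\le k$ elements. After a small perturbation, $\lambda$ is a game on these $m$ players. Let $x^i\in\{-1,1\}^m$ be the column $(a^j_i)_j$ restricted to them. Then $x^i$ is winning if $w_i>y_i$, and $-x^i$ is winning if $w_i<y_i$. A vector $\mu$ attaining $\tau(\lambda)$ therefore meets the assumption of Lemma 1.2(b). □

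**Lemma 5.2.** *Let the customers be labelled by the vectors $x\in\{-1,1\}^m$, the target having label $(-1,\dots,-1)$. Assume that $C=\{y\ge0:\sum_xy_xx\le0\}$. Then $\kappa(X,s)\ge\tau(\lambda)$ for every game $\lambda$ with $m$ players.*

**Proof.** Let $y$ be the all-ones vector, so that $\sum_xy_xx=0$. Let $w=y+\omega$, where $\omega$ is optimal in (4). Then $|w-y|=1$ and $D(w)=1/\tau(\lambda)$. If $y'\ne y$ lies between $w$ and $y$, then

$$\Bigl\langle\lambda,\sum_xy'_xx\Bigr\rangle=\sum_x(y'_x-y_x)\langle\lambda,x\rangle>0,$$

so $y'\notin C$. Thus $y$ is a minimal repair of $w$. □

Consider $\mathbb R^k$ with the Manhattan metric. The origin is a 1-median if and only if each of the $2k$ open half-spaces $\{z:\pm z_j>0\}$ carries at most half of the total weight (see [7, Lemma 3.1] and the comment following it). No $k+1$ of these half-spaces intersect pairwise, so Lemma 5.1 applies. For every $m\le k$, Lemma 5.2 applies to the customers $\{0,1\}^m\times\{0\}^{k-m}$.

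A connected graph with unit edge lengths is a *median graph* if for any three vertices exactly one vertex lies on a shortest path between each two of them. Its *dimension* is the largest dimension of a cube contained in it. For a neighbor $v$ of $s$, let $A_v$ be the set of customers closer to $v$ than to $s$. We use the following known facts on finite median graphs [2,3].

- The vertex $s$ is a 1-median if and only if $y(A_v)\le|y|/2$ for all neighbors $v$ of $s$.
- If $A_{v_1},\dots,A_{v_m}$ intersect pairwise, then the edges $sv_1,\dots,sv_m$ lie in a common $m$-dimensional cube.
- A cube contains all shortest paths between its vertices.

By the first two facts, Lemma 5.1 applies with $k$ equal to the dimension. Now take as customers the vertices of an $m$-dimensional cube containing $s$. By the third fact, $A_v$ is the half of the cube beyond the edge $sv$ if $v$ is in the cube, and is empty otherwise. So Lemma 5.2 applies as well. We have shown

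**Proposition 5.3.** *Let $k\ge1$. If $X$ is $\mathbb R^k$ with the Manhattan metric, or a finite median graph of dimension $k$, then $\kappa(X)=\tau_k$.*

In particular, the repair constant of a median graph does not depend on its size or its vertex degrees. It remains to evaluate $\tau_k$, for which we use known results on games and threshold functions.

**Proposition 5.4.** *We have $\tau_1=\tau_2=1$, $\tau_3=3$, $\tau_4=5$, $\tau_5=9$, and $\tau_k=k^{(1/2+o(1))k}$ as $k\to\infty$.*

**Proof.** Up to the order of the players and the removal of players without influence, every game with at most five players has the same winning vectors as one of

$$(1),\quad(1,1,1),\quad(2,1,1,1),\quad(1,1,1,1,1),\quad(2,2,1,1,1),\quad(3,1,1,1,1),\quad(3,2,2,1,1);$$

see [21, Section 53]. These vectors are integral with odd sum, so they have margin at least one. This gives the upper bounds for $k\le5$. Clearly $\tau_k\ge1$. The other lower bounds follow from (4) with the following distributions on winning coalitions.

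| Game | Coalitions | Probabilities | $\sum_x\omega_xx_j$ for every $j$ |
|---|---|---|---|
| $(1,1,1)$ | 12, 13, 23 | $\frac13,\frac13,\frac13$ | $\frac13$ |
| $(2,1,1,1)$ | 12, 13, 14, 234 | $\frac15,\frac15,\frac15,\frac25$ | $\frac15$ |
| $(3,2,2,1,1)$ | 12, 13, 145, 234, 235 | $\frac19,\frac19,\frac39,\frac29,\frac29$ | $\frac19$ |

For general $k$, take a basic optimal solution $\mu$ of the linear program defining $\tau(\lambda)$. Its nonzero part solves a nonsingular system of order at most $k$ with coefficients $\pm1$ and right-hand sides 1. Cramer's rule and Hadamard's inequality give $\tau_k\le k^{1+k/2}$.

Alon and Vũ [1], extending a construction of Håstad [12], proved the following. For every $n$ there is a threshold function $\operatorname{sign}(\sum_{i=1}^n\theta_i\xi_i-\theta_0)$ on $\{-1,1\}^n$ such that every representation of it with integer coefficients has a coefficient of absolute value at least $n^{(1/2-o(1))n}$.

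Take $n=k-1$. Perturb the coefficients so that none is zero, change signs of variables, and regard $\theta_0$ as the weight of one more player. This produces a game $\lambda$ with $k$ players. If $\mu$ attains $\tau(\lambda)$, then the integers $\lfloor2k\mu_j\rfloor$ define the same winning vectors, because rounding changes $2k\langle\mu,x\rangle$ by less than $k$. Hence $2k\tau_k\ge n^{(1/2-o(1))n}$. □

By Proposition 2.7, Algorithm 1 solves all instances on a finite median graph exactly when the dimension is at most 2. That these graphs admit pairings goes back to McMorris, Mulder and Roberts [16].

**Example.** The instance in $\mathbb R^3$ given in [7, Section 3.2] has gap 1, and its optimal solution changes three weights by one unit each. Since $\tau_3=3$, no instance in that space is worse. In dimensions 4 and 5, an optimal solution may have to change the weights by five and nine times the gap.

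### 5.1. Outlook

Proposition 2.7 holds in every metric space, but we have excluded the values between 1 and 2 only for finite spaces and for finite-dimensional normed spaces. We do not know whether they can occur in a compact metric space. We also do not know which values above 2 are repair constants of norms. Finally, the nonnegativity of the weights is used throughout, so the corresponding questions for obnoxious facilities remain open.

## Appendix

**Proof of Lemma 3.1.** Let $V$ be the linear space spanned by the differences of points of $\Phi$, and let $\ell_i$ be the restriction of the $i$th coordinate function to $V$. Let $m\ge3$ be the size of $b$. Then $\sum_{i\in Z}b_i\ell_i=0$, and any $m-1$ of the $\ell_i$, $i\in Z$, are linearly independent. Let $L$ be their span.

Consider a facet $\Phi'$ of $\Phi$, parallel to the kernel of a nonzero functional $\varphi$ on $V$. If $\varphi\notin L$, then restriction to $\ker\varphi$ is injective on $L$. Then $b$ is also a circuit of $\Phi'$, contrary to the assumption. So all facet normals lie in $L$. The facet normals of a polytope span the dual of $V$, and therefore $\dim V=m-1$.

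The restrictions of the $\ell_i$, $i\in Z$, to $\ker\varphi$ have rank $m-2$. Hence the relations of $\Phi'$ supported in $Z$ form a two-dimensional space. This space contains $b$ and is spanned by circuits of $\Phi'$. So $b=b'+b''$, where $b'$ and $b''$ are relations of $\Phi'$ with at most two nonzero entries each, all in $Z$. In particular $m\le4$.

Choose $v\in V$ with $b_i\ell_i(v)>0$ for all $i\in Z\setminus\{u\}$, which is possible by linear independence. It suffices to find a vertex $p$ and a point $q\in\Phi$ such that $p-q$ is a nonzero multiple of $v$. There are two cases.

- *Case 1: $m=3$.* Then $\Phi$ is a polygon. Project it along $v$ onto a segment. If some vertex $p$ is mapped to an interior point of the segment, the line through $p$ in direction $v$ contains a second point $q$ of $\Phi$. Otherwise two of the at least three vertices have the same image, and we take these as $p$ and $q$.

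- *Case 2: $m=4$.* For every facet, the supports of $b'$ and $b''$ are complementary pairs in $Z$. So $b'=b_ie_i+b_je_j$ for some pair $\{i,j\}$. The functional $b_i\ell_i+b_j\ell_j$ is nonzero and vanishes on $\ker\varphi$, so it is a multiple of $\varphi$. Complementary pairs give the same functional up to sign. Thus the facet normals of the three-dimensional polytope $\Phi$ have only three directions up to sign, and $\Phi$ is a parallelepiped. The cones of feasible directions at its eight vertices cover $V$. Hence $q=p+\varepsilon v\in\Phi$ for some vertex $p$ and some $\varepsilon>0$. □

## References

[1] N. Alon, V.H. Vũ, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

[2] H.-J. Bandelt, J.-P. Barthélemy, Medians in median graphs, Discrete Appl. Math. 8 (1984) 131–142.

[3] H.-J. Bandelt, V. Chepoi, Metric graph theory and geometry: a survey, Contemp. Math. 453 (2008) 49–86.

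[4] L. Bénéteau, J. Chalopin, V. Chepoi, Y. Vaxès, ABC(T)-graphs: an axiomatic characterization of the median procedure in graphs with connected and $G^2$-connected medians, arXiv:2206.03587.

[5] A. Bouchet, W.H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, SIAM J. Discrete Math. 8 (1995) 17–32.

[6] R.E. Burkard, M. Galavii, E. Gassner, The inverse Fermat–Weber problem, European J. Oper. Res. 206 (2010) 11–17.

[7] R.E. Burkard, C. Pleschiutschnig, J. Zhang, Inverse median problems, Discrete Optim. 1 (2004) 23–39.

[8] R.E. Burkard, C. Pleschiutschnig, J. Zhang, The inverse 1-median problem on a cycle, Discrete Optim. 5 (2008) 242–253.

[9] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 69–87.

[10] F. Ekbatani, B. Natura, L.A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616.

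[11] M. Galavii, The inverse 1-median problem on a tree and on a path, Electron. Notes Discrete Math. 36 (2010) 1241–1248.

[12] J. Håstad, On the size of weights for threshold gates, SIAM J. Discrete Math. 7 (1994) 484–492.

[13] J. Hatzl, 2-balanced flows and the inverse 1-median problem in the Chebyshev space, Discrete Optim. 9 (2012) 137–148.

[14] J. Hatzl, A. Karrenbauer, A combinatorial algorithm for the 1-median problem in $\mathbb R^d$ with the Chebyshev norm, Oper. Res. Lett. 38 (2010) 383–385.

[15] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[16] F.R. McMorris, H.M. Mulder, F.S. Roberts, The median procedure on median graphs, Discrete Appl. Math. 84 (1998) 165–181.

[17] K.T. Nguyen, Inverse 1-median problem on block graphs with variable vertex weights, J. Optim. Theory Appl. 168 (2016) 944–957.

[18] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, NJ, 1970.

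[19] J. Sabol, R. Yoshida, Tropical Fermat–Weber problems over non-finite data and their inverse formulations, arXiv:2606.27503.

[20] A. Tamir, J.S.B. Mitchell, A maximum $b$-matching problem arising from median location models with application to the roommates problem, Math. Programming 80 (1998) 171–194.

[21] J. von Neumann, O. Morgenstern, Theory of Games and Economic Behavior, Princeton University Press, Princeton, NJ, 1944.
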